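# Sharp worst-case size bounds for reward-independent semidefinite formulations of POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathematical programs for partially observable Markov decision processes (POMDPs) usually encode the dynamics in the constraints and the rewards in the objective. We study how large such reward-independent formulations must be in the worst case, allowing arbitrary auxiliary variables and semidefinite constraints. Fix $\varepsilon\in(0,1/2)$, a large enough horizon $T$, $n_A\ge2$ actions and $n_O\le 2^{T^{1/3}}$ observations. We construct a POMDP with polynomially many states on which every formulation for memoryless policies of size at most $n_A^{(1-\varepsilon)Tn_O}$ returns, for some reward, a bound above $1-\varepsilon$ while the optimum is at most $\varepsilon$. Listing all policies gives an exact formulation of size $n_A^{Tn_O}$, so the exponent is sharp. For history-dependent policies, the same failure occurs up to size $n_A^{(1-\varepsilon)T}$, and exact formulations need size $(n_An_O)^{(1-\varepsilon)T}$. On discounted problems with a single observation, the hierarchy that extends the conditional independence cuts of Cohen and Parmentier therefore has the best worst-case exponent among all these formulations. No complexity assumption is used. The main tool is a smoothing lemma for functions whose values are positive semidefinite matrices.

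## 1 Introduction

A decision maker who controls a system through imperfect sensors can rarely compute an optimal policy. She runs a heuristic, and relies on an upper bound to know what it loses. Consider an operator who schedules the repairs of a fleet of machines. The laws of wear and the sensors are fixed, whereas the costs vary, in particular with the price of the repair capacity that the machines share. It is then convenient to describe once, by a system of constraints, what policies can achieve on one machine, and to optimize different objectives over this system.

Cohen and Parmentier [5] develop this approach. They give a mixed integer linear program (MILP) for memoryless policies and strengthen it with cuts that express conditional independences. Its linear relaxation also bounds the value of history-dependent policies, and copies of the program are linked to treat weakly coupled systems. The bound is close to the optimum on many of their instances, while large gaps remain on others. One would like to know whether better cuts, further variables or semidefinite constraints can make it reliable on all instances.

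Let us recall what is known. The finite horizon problem is PSPACE-complete [19], its memoryless version is NP-hard [17], and both are hard to approximate [18]. Upper bounds are commonly obtained by giving extra information to the decision maker [3, 11, 22]. With informative sensors, planning takes quasi-polynomial time, and this is necessary under the exponential time hypothesis [8]. Hardness results restrict formulations only under complexity assumptions, and they do not identify the smallest possible size.

Unconditional bounds belong to the theory of extended formulations [21, 7, 9]. For constraint satisfaction problems with a constant gap, Chan, Lee, Raghavendra and Steurer [4] proved superpolynomial bounds on linear programs. Kothari, Meka and Raghavendra [14] raised them to $2^{n^{\Omega(1)}}$. For semidefinite programs, Lee, Raghavendra and Steurer [16] proved a bound $2^{n^{\Omega(1)}}$ on exact formulations of the cut polytope, and quasi-polynomial bounds with a constant gap. These are the closest earlier results. They can be transferred to POMDPs, but they give neither the right exponent nor an exponential semidefinite bound with a constant gap and polynomially many states. Low-dimensional polytopes whose exact linear formulations are almost as large as their list of vertices were found by Kwan, Sauermann and Zhao [15].

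The purpose of this paper is to obtain the right exponents for POMDPs. All our lower bounds are worst-case statements for large horizons, about formulations whose feasible set does not depend on the reward. Our first contributions concern generic POMDPs with polynomially many states.

1. For memoryless policies and at most $2^{T^{1/3}}$ observations, a formulation that always distinguishes a value $\varepsilon$ from a value $1-\varepsilon$ is almost as large as the list of all policies (Theorem 1).
2. For history-dependent policies, such a formulation is almost as large as the list of all action sequences. An exact formulation is almost as large as the list of all histories (Theorem 2).
3. We extend the cuts of [5] to a hierarchy of linear programs. On discounted problems with one observation, no semidefinite formulation improves the exponent in its trade-off between size and gap (Theorem 4).

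We then treat structured systems and the underlying matrix problem.

4. Superpolynomial size remains necessary for an inverse polynomial gap when the sensor displays the true state with any fixed probability less than one (Corollary 5). Exponential size is necessary for weakly coupled systems with general linking constraints, even when they are fully observed (Corollary 6).
5. We prove that a small amount of noise turns any bounded function with positive semidefinite values into the square of a function whose high-degree part is exponentially small (Lemma 8). This is what takes the method of [16] to exponential bounds with a constant gap.

Section 2 defines formulations. Sections 3 and 4 state the results for POMDPs and weakly coupled systems. Section 5 states the two results on which the lower bounds rest. Appendix A proves these two results, and Appendix B proves all the others.

## 2 Formulations of POMDPs

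### 2.1 Background on POMDPs

We use the model of [5], with $n_S$ states, $n_O$ observations and $n_A\ge2$ actions. The initial state $S_1$ has law $p(s)$. In period $t$, an observation $O_t$ is drawn from $p(\cdot\mid S_t)$, an action $A_t$ is chosen, and $S_{t+1}$ is drawn from $p(\cdot\mid S_t,A_t)$. We call these data the *dynamics*. Given a reward $r$ with values in $[0,1]$, a policy $\pi$ has value
$$V(\pi,r)=\mathbb E_\pi\sum_{t=1}^T r(S_t,A_t,S_{t+1}).$$

A *history-dependent* policy chooses $A_t$ from $(O_1,A_1,\dots,O_t)$. A *memoryless* policy chooses it from $(t,O_t)$. The optimal values are $v_{\rm his}(r)$ and $v_{\rm ml}(r)$. Both are attained by deterministic policies, and we only consider those.

### 2.2 Problem definition

Fix the dynamics, the horizon and one of the two classes of policies. A *formulation* consists of:

- a set $\mathcal K$ of real vectors $\xi$, defined by linear equations, by a constraint $\mathcal M(\xi)\succeq0$ where $\mathcal M$ is an affine map into the symmetric matrices of order $N\ge1$, and possibly by the integrality of some coordinates;
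- a point $\xi_\pi\in\mathcal K$ for each policy $\pi$ of the class;
- an affine function $w_r$ for each reward $r$, such that $w_r(\xi_\pi)=V(\pi,r)$ for all $\pi$.

The formulation returns the upper bound $z(r)=\sup_{\mathcal K}w_r$. Its *gap* is the supremum over $r$ of $z(r)$ minus the optimal value.

Let $L$ be the number of joint values taken on $\mathcal K$ by the integer coordinates, with $L=1$ if there are none. The *size* of the formulation is $LN$. A linear program with $N$ inequalities is the case where $\mathcal M$ is diagonal and $L=1$.

**Remark.** The set $\mathcal K$ may depend on the dynamics in any way, and the time needed to construct it is not counted. It may not depend on $r$. Some restriction of this kind is necessary, since for one fixed reward a single valid inequality closes the gap. Methods that generate cuts or belief points after reading the reward are outside our model.

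### 2.3 Examples

The MILP of [5] is an exact formulation for memoryless policies, with polynomial $N$ and $L=n_A^{Tn_O}$. Its linear relaxations, with or without the independence cuts, are formulations with $L=1$. So are its Sherali–Adams and Lasserre relaxations.

Enumeration gives two exact linear formulations. For memoryless policies, one weight per policy gives size $n_A^{Tn_O}$. For history-dependent policies, the linear program of the Markov decision process (MDP) on the tree of histories has size at most $2(n_An_O)^T$.

## 3 Size of formulations for POMDPs

### 3.1 Memoryless policies

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $c$ with the following property. Let $T\ge c$, $n_A\ge2$ and $1\le n_O\le2^{T^{1/3}}$. There are dynamics with at most $(Tn_An_O)^c$ states such that every formulation for memoryless policies of size at most*
$$n_A^{(1-\varepsilon)Tn_O}$$
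*satisfies $v_{\rm ml}(r)\le\varepsilon$ and $z(r)>1-\varepsilon$ for some reward $r$.*

This reward is paid only in the last period, so $1$ is a trivial upper bound, and the formulation improves on it by less than $\varepsilon$. The theorem also covers every compromise between branching and convexification, since it bounds the product $LN$. In particular, the size of the MILP of [5] has the optimal exponent.

### 3.2 History-dependent policies

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $c$ such that the following holds for $T\ge c$, $n_A\ge2$ and history-dependent policies.*

*(a) There are dynamics with one observation and at most $(Tn_A)^c$ states such that every formulation of size at most $n_A^{(1-\varepsilon)T}$ satisfies $v_{\rm his}(r)\le\varepsilon$ and $z(r)>1-\varepsilon$ for some $r$.*

*(b) For every $n_O\ge1$, there are dynamics with $n_O$ observations and at most $(Tn_An_O)^c$ states such that every formulation with gap zero has size greater than $(n_An_O)^{(1-\varepsilon)T}$.*

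Both exponents match the tree of histories on the instances concerned. The factor $n_O$ of part (b) cannot in general be added to part (a), because observations can be sampled.

**Proposition 3.** *There is an absolute constant $c$ such that, for all dynamics, all $T$ and all $\varepsilon\in(0,1)$, history-dependent policies have a linear formulation with gap at most $\varepsilon$ and size at most*
$$(n_Sn_AT/\varepsilon)^c\,(n_A\omega)^T,\qquad\text{where }\ \omega=\big\lceil(2T\log_2(n_A)/\varepsilon)^c\big\rceil .$$

For a fixed gap, the lower and upper bounds thus have the same exponent whenever $\min(n_O,T)=n_A^{o(1)}$.

### 3.3 Strength of the independence cuts

The cuts of [5] state that $A_t$ is independent of $S_t$ given $(S_{t-1},A_{t-1},O_t)$. This holds for a decision maker who learns each state one period late, which is also the information behind the fast informed bound [11, 22].

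Define *level $k$* by letting her learn each state $k$ periods late. She then controls an MDP whose state is the history when $t\le k$, and
$$(S_{t-k},A_{t-k},O_{t-k+1},\dots,A_{t-1},O_t)$$
when $t>k$. Level $k$ is the usual linear program of this MDP in occupation measures.

In this subsection the horizon is infinite, $\gamma\in(0,1)$ is a discount factor, and
$$V(\pi,r)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}r(S_t,A_t,S_{t+1}).$$

**Theorem 4.** *(a) For all dynamics, level $k$ is a formulation for history-dependent policies with gap at most $\gamma^k$ and size at most $(n_S+1)n_A(n_An_O)^k$.*

*(b) For every $\varepsilon\in(0,1/2)$ there is $c$ such that, for $k\ge c$ and $n_A\ge2$, some dynamics with one observation and at most $(kn_A)^c$ states have the following property. Every formulation with gap at most $(1-\varepsilon)\gamma^k$ has size greater than $n_A^{(1-\varepsilon)k}$.*

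On the dynamics of part (b), level $k$ has size $n_A^{(1+o(1))k}$. Its worst-case exponent is therefore optimal for one observation. It is optimal up to a constant factor when $n_O$ is polynomial in $n_A$.

### 3.4 Accurate sensors

A *$\theta$-revealing sensor* displays the current state with probability $\theta$ and a blank otherwise. It satisfies the observability assumption of [8]. The next result is an unconditional counterpart, for formulations, of the conditional lower bound of that paper.

**Corollary 5.** *For every $\theta\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $n$. There are dynamics with a $\theta$-revealing sensor, at most $n$ states, actions and observations, and a horizon $O(\log n)$, on which every formulation for history-dependent policies with gap at most $1/n$ has size at least $n^{c\log n}$.*

## 4 Size of formulations for weakly coupled systems

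A weakly coupled system has $M$ components that evolve independently given their actions. Their rewards add up, and their actions satisfy linking constraints $\sum_m\mathbf D^m(a^m)\le\mathbf b$. Such constraints can force all components to take the same action [5], which gives the decomposable MDPs of Bertsimas and Mišić [1]. Here a formulation only needs to handle sums of component rewards with values in $[0,1]$.

**Corollary 6.** *For every $\varepsilon\in(0,1/2)$ there is $c$ such that the following holds for $T\ge c$ and $n_A\ge2$. There is a weakly coupled system with $M\le(Tn_A)^c$ deterministic and fully observed components, each with $n_A$ actions and at most $(Tn_A)^c$ states, and constrained to take the same action, such that every formulation of size at most $n_A^{(1-\varepsilon)T}$ returns more than $(1-\varepsilon)M$ for some reward whose optimal value is at most $\varepsilon M$.*

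## 5 A bound on positive semidefinite rank

The *psd rank* of a nonnegative matrix $G$ is the least $D$ such that $G(x,y)=\operatorname{Tr}(P_xQ_y)$ for some real positive semidefinite (psd) matrices $P_x,Q_y$ of order $D$.

A memoryless policy is a table with one cell per period and observation. A hidden state can record a few of its cells, provided that they lie in different periods. This explains the form of the next theorem.

**Theorem 7.** *For every $\varepsilon\in(0,1/2)$ there is $c$ such that the following holds for integers $T\ge c$, $a\ge2$ and $1\le p\le2^{T^{1/3}}$. Call the $n=Tp$ elements of $[T]\times[p]$ cells, and call a map $x$ from the cells to $[a]$ a table. There are a set $\mathcal J$ of at most $(an)^c$ tests, a set $C_j$ of cells for each test $j$, and functions $\varphi_{j,y}:[a]^{C_j}\to\{0,1\}$, with $y$ in a finite set, such that:*

*(i) each $C_j$ has at most one cell in each period, and $a^{|C_j|}\le(an)^c$;*

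*(ii) $F(x,y):=|\mathcal J|^{-1}\sum_j\varphi_{j,y}(x|_{C_j})\le\varepsilon$ for all $x$ and $y$;*

*(iii) the matrix $1-\varepsilon-F(x,y)$ has psd rank greater than $2a^{(1-\varepsilon)n}$.*

To state the main tool, let $U$ be a finite set and give $\{\pm1\}^U$ the uniform measure. A matrix-valued function on this cube has a Fourier expansion $B=\sum_{\alpha\subseteq U}\hat B(\alpha)\chi_\alpha$, where $\chi_\alpha(y)=\prod_{i\in\alpha}y_i$. Write $\|\cdot\|$ for the Frobenius norm and
$$\operatorname{tail}_\ell(B)=\sum_{|\alpha|>\ell}\|\hat B(\alpha)\|^2 .$$
We call $B$ a *root* of $Q$ if $B(y)B(y)^{\top}=Q(y)$ for all $y$. A root may have any number of columns. The noise operator $\mathsf N_t$ averages a function after resampling each coordinate independently with probability $1-e^{-t}$.

**Lemma 8 (smoothing).** *Let $Q$ map $\{\pm1\}^U$ to the psd matrices of order $D$, with $\operatorname{Tr}Q(y)\le1$ for all $y$. Let $\tau\in(0,1]$ and let $J\ge1$ be an integer. Then $\mathsf N_\tau Q$ has a root $B$ such that*
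$$\operatorname{tail}_\ell(B)\le3\cdot2^{-J},\qquad\text{where }\ \ell=16J(J+\log_2D)/\tau .$$

The proof of Theorem 7 follows the plan of Lee, Raghavendra and Steurer [16]: rescale a factorization, replace one factor by a low-degree square, restrict to a few coordinates, and apply a pseudo-expectation. The use of entropy to control the degree is also theirs. Their degree is polynomial in the inverse of the error. In Lemma 8 it is polynomial in the logarithm of that inverse, so the error can be made small enough for pseudo-expectations of exponential norm.

**Remark.** Take $u=1$, $a=2$ and $p=1$ in Appendix A.2, keep all the tests, and use $1/2+\varepsilon$ in place of $2/3$, with $\varepsilon<1/4$. The rows of the matrix become Max-3XOR instances on $n^{O(1)}$ variables, and the proof gives psd rank $2^{\Omega(n)}$. This is a semidefinite analogue of the bound of [14]. No priority is claimed for this by-product.

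## 6 Conclusion

In the worst case, reward-independent formulations do not improve the exponent of enumeration for memoryless policies, even with semidefinite constraints and almost no accuracy. The same holds for exact formulations for history-dependent policies. Guarantees for compact programs such as those of [5] must therefore use the structure of the dynamics or of the rewards.

One range remains open. With two actions, many observations and a fixed gap, our bounds for history-dependent policies are $2^{(1-\varepsilon)T}$ and $2^{O(T\log T)}$. We do not know which is closer to the truth.

## Appendix A. Proofs of Section 5

### A.1 Proof of Lemma 8

Call $\mathbb E\operatorname{Tr}Q$ the *mass* of $Q$. It equals $\sum_\alpha\|\hat B(\alpha)\|^2$ for every root $B$. Placing roots side by side gives a root of the sum, and their tails add up. Put
$$s=\frac{\tau}{2J},\qquad K=J+\log_2D,\qquad\text{so that }\ \ell=8K/s .$$

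**Step 1: noise splits a root.** Let $B$ be a root of $Q$. Let $W\subseteq U$ contain each coordinate independently with probability $1-e^{-t}$. For $\beta\subseteq W$, set
$$B_{W,\beta}=\sum_{\alpha:\ \alpha\cap W=\beta}\hat B(\alpha)\chi_{\alpha\setminus W}.$$
Then $B=\sum_{\beta\subseteq W}\chi_\beta B_{W,\beta}$. Averaging $BB^\top$ over the coordinates in $W$ removes the cross terms, so
$$\mathsf N_tQ=\sum_W\sum_{\beta\subseteq W}\mathbb P(W)\,B_{W,\beta}B_{W,\beta}^\top .\tag{1}$$
The blocks $\sqrt{\mathbb P(W)}\,B_{W,\beta}$ form a root of $\mathsf N_tQ$. Its tail is
$$\sum_\alpha\|\hat B(\alpha)\|^2\,\mathbb P(|\alpha\setminus W|>\ell)\le\operatorname{tail}_\ell(B).$$
Thus noise preserves the existence of a root with a given bound on its tail.

**Step 2: a root of small average degree.** Suppose that $\operatorname{Tr}Q\le1$ and that $Q$ has mass $\mu>0$. We show that, for some $t\in(0,s)$, the root $B=(\mathsf N_tQ)^{1/2}$ satisfies
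$$\sum_\alpha|\alpha|\,\|\hat B(\alpha)\|^2\le\frac{\mu\ln(D/\mu)}{4s}.\tag{2}$$

Write $Q_t=\mathsf N_tQ$ and $H(t)=\mathbb E\operatorname{Tr}(Q_t\ln Q_t)$, with $0\ln0=0$. The eigenvalues of $Q$ are at most $1$, so $H(0)\le0$. Jensen's inequality gives $H(s)\ge\mu\ln(\mu/D)$.

For $t>0$, each $Q_t(y)$ is a combination of all the values of $Q$ with positive weights. It is therefore positive definite on the range of $\mathbb EQ$, to which we restrict all matrices. Hence $H$ is continuous on $[0,s]$ and differentiable on $(0,s)$.

Let $\partial_iQ(y)=(Q(y)-Q(y^i))/2$, where $y^i$ is $y$ with coordinate $i$ flipped. The operator $\partial_i$ is the orthogonal projection onto the characters that contain $i$, and $\frac{d}{dt}Q_t=-\sum_i\partial_iQ_t$. Since the mass is constant,
$$-H'(t)=\sum_i\mathbb E\operatorname{Tr}\big(\partial_iQ_t\ \partial_i\ln Q_t\big).$$

For positive definite matrices $X$ and $Y$, we have the Stroock–Varopoulos type inequality
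$$\operatorname{Tr}\big((X-Y)(\ln X-\ln Y)\big)\ge4\|X^{1/2}-Y^{1/2}\|^2 .$$
To check it, take orthonormal eigenbases $(e_j)$ of $X$ and $(f_k)$ of $Y$, with eigenvalues $x_j$ and $y_k$. Both sides are sums over $(j,k)$ with weights $\langle e_j,f_k\rangle^2$. The summands are $(x_j-y_k)(\ln x_j-\ln y_k)$ and $4(\sqrt{x_j}-\sqrt{y_k})^2$. The first dominates the second by the Cauchy–Schwarz inequality applied to $\int_{y_k}^{x_j}v^{-1/2}dv$.

It follows that
$$-H'(t)\ge4\sum_i\mathbb E\|\partial_iQ_t^{1/2}\|^2=4\sum_\alpha|\alpha|\,\big\|\widehat{Q_t^{1/2}}(\alpha)\big\|^2 .$$
The mean value theorem now gives (2).

**Step 3: removing half of the mass.** Suppose in addition that $\mu>2^{-J}$. We show that
$$\mathsf N_{2s}Q=Q'+Q'',\tag{3}$$
where both terms have psd values, $Q'$ has a root with tail at most $\mu2^{-J}$, and $Q''$ has mass at most $\mu/2$.

Take $t$ and $B$ from Step 2, and apply (1) to $Q_t$ with noise time $s$. Each coordinate belongs to $W$ with probability $q=1-e^{-s}\in[s/2,s]$.

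By Markov's inequality and (2), the terms with $|\beta|>K$ have total mass
$$\sum_\alpha\|\hat B(\alpha)\|^2\,\mathbb P(|\alpha\cap W|>K)\le\frac qK\cdot\frac{\mu\ln(D/\mu)}{4s}\le\frac\mu2,$$
since $\ln(D/\mu)\le K$.

The terms with $|\beta|\le K$ have a root whose tail is at most
$$\sum_{|\alpha|>\ell}\|\hat B(\alpha)\|^2\,\mathbb P(|\alpha\cap W|\le K).$$
For $|\alpha|>\ell$,
$$\mathbb P(|\alpha\cap W|\le K)\le2^K\,\mathbb E\,2^{-|\alpha\cap W|}=2^K(1-q/2)^{|\alpha|}\le2^Ke^{-s\ell/4}=2^Ke^{-2K}\le2^{-J}.$$
This gives the required splitting for $\mathsf N_{t+s}Q$. Apply $\mathsf N_{s-t}$ to both parts. Masses do not change, and Step 1 preserves the bound on the tail. This proves (3).

**Step 4: iteration.** In (3) we have $\operatorname{Tr}Q''\le\operatorname{Tr}\mathsf N_{2s}Q\le1$. We may therefore apply Step 3 to $Q''$, and continue while the remainder has mass greater than $2^{-J}$. The initial mass is at most $1$, so there are at most $J$ rounds, and they use noise time at most $2sJ=\tau$.

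Apply to each piece the noise needed to bring its total time to $\tau$. The pieces then sum to $\mathsf N_\tau Q$. By Step 1, the extracted pieces have roots whose tails sum to at most $2^{-J}\sum_{j\ge0}2^{-j}=2\cdot2^{-J}$. The last remainder has mass at most $2^{-J}$, which bounds the tail of any of its roots. Placing these roots side by side proves the lemma. ∎

### A.2 Proof of Theorem 7

We use the following published result. We identify an equation $z_iz_jz_k=\pm1$ on $z\in\{\pm1\}^m$ with the indicator function of its solutions.

**Theorem (Grigoriev [10], Schoenebeck [20]).** *For every $\sigma>1/2$ there is $\kappa\in(0,1/2)$ such that the following holds for all large $m$, with $d=\lfloor\kappa m\rfloor$. There is a list $\mathcal E$ of at most $m/\kappa$ such equations, of which no assignment satisfies more than a fraction $\sigma$. There is also a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2d$ on $\{\pm1\}^m$, with $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}e=1$ for all $e\in\mathcal E$, and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le d$.*

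We take $\sigma=2/3$. Two consequences will be used.

First, a nonnegative function of at most $d$ coordinates is the square of a function of degree at most $d$. Hence $\tilde{\mathbb E}$ is nonnegative on it.

Second, applying $\tilde{\mathbb E}$ to the squares $(\chi_{\alpha_1}\pm\chi_{\alpha_2})^2$ shows that $|\tilde{\mathbb E}\chi_\alpha|\le1$ for $|\alpha|\le2d$. Extend $\tilde{\mathbb E}$ by zero on the other characters. Then every function $h$ on $\{\pm1\}^m$ satisfies
$$|\tilde{\mathbb E}h|\le\sum_\alpha|\hat h(\alpha)|\le2^m\,\mathbb E|h| .\tag{4}$$

**Step 1: parameters.** Choose an integer $u$ with $(2/3)^u\le\varepsilon$, and set
$$\tau=\frac{\varepsilon}{12u},\qquad\eta=\frac\varepsilon7,\qquad R=a^n,\qquad\lambda=\frac{\log(an)}{\log a},$$
$$m=\lfloor\eta n/\lambda\rfloor,\qquad d=\lfloor\kappa m\rfloor,\qquad b=\Big\lceil\frac{2n}{\eta d}\Big\rceil .$$
Below, $T$ is large and the implied constants depend only on $\varepsilon$. Since $1\le\lambda\le1+\log_2n$, the integer $m$ is large and $d\ge3u$. Moreover, $b=O(\lambda)=O(T^{1/3})$. Since $a^\lambda=an$,
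$$a^b\le(an)^{O(1)},\qquad 2^m\le(an)^m\le R^\eta .\tag{5}$$

**Step 2: blocks and tests.** We attach a block of cells to each variable $z_i$, in the manner of reductions based on dispersers (see for example [6]). Draw blocks $I_1,\dots,I_m$, each a sequence of $b$ cells, with all cells independent and uniform.

The probability that some $d$ blocks leave more than $\eta n$ cells uncovered is at most
$$2^m2^n(1-\eta)^{bd}\le4^ne^{-2n}<1/2 .$$

Let $\mathcal J=\mathcal E^u$. A test $j=(e_1,\dots,e_u)$ involves at most $3u$ distinct variables, hence at most $3ub$ draws of cells. Call it *good* if these draws lie in pairwise different periods. A given test fails to be good with probability at most $(3ub)^2/T=O(T^{-1/3})$.

By Markov's inequality, we can fix the blocks so that:

- any $d$ blocks leave at most $\eta n$ cells uncovered;
- a fraction at least $1-\varepsilon/4$ of the tests is good.

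Let $U=[m]\times[a]^b$, and let $y$ range over $\{\pm1\}^U$. A table $x$ selects the $m$ coordinates
$$U_x=\{(i,x|_{I_i}):i\in[m]\}.$$
Write $y_x\in\{\pm1\}^m$ for the restriction of $y$ to these coordinates.

For a good test $j$, let $C_j$ be the set of cells in its blocks, let $c_j=e_1\cdots e_u$, and let $\varphi_{j,y}(x|_{C_j})=c_j(y_x)$. This is well defined, because $c_j(y_x)$ only reads $x$ on $C_j$. For the other tests, let $C_j=\emptyset$ and $\varphi_{j,y}=0$.

The bound on $|\mathcal J|$ follows from $|\mathcal E|\le n/\kappa$, and (i) follows from (5). Furthermore,
$$F(x,y)=f(y_x),\qquad f=\frac1{|\mathcal J|}\sum_{j\text{ good}}c_j\le(2/3)^u\le\varepsilon,$$
which is (ii).

**Step 3: two properties of the construction.** For a good test, the probability that $\mathsf N_\tau$ resamples one of its variables is at most $3u\tau=\varepsilon/4$. Hence, pointwise,
$$\mathsf N_\tau c_j\ge c_j-\frac\varepsilon4\ge1-\sum_{i=1}^u(1-e_i)-\frac\varepsilon4 .$$
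This inequality involves at most $3u\le d$ coordinates, so $\tilde{\mathbb E}\,\mathsf N_\tau c_j\ge1-\varepsilon/4$. With $g=1-\varepsilon-f$, we obtain
$$\tilde{\mathbb E}\,\mathsf N_\tau g\le1-\varepsilon-(1-\varepsilon/4)^2\le-\varepsilon/2 .\tag{6}$$

Next, let $\alpha\subseteq U$ have at most $(an)^3$ elements. If $|\alpha\cap U_x|\ge d$, then some $d$ elements of $\alpha$ prescribe $x$ on $d$ different blocks. This leaves at most $\eta n$ cells free. By (5),
$$\#\{x:|\alpha\cap U_x|\ge d\}\le(an)^{3d}a^{\eta n}\le R^{4\eta}.\tag{7}$$

**Step 4: rescaling a factorization.** Suppose that $g(y_x)=\operatorname{Tr}(P_xQ(y))$ is a psd factorization of minimal order $D$. We may assume $D\le R$, since otherwise (iii) holds. By minimality, the ranges of the $P_x$ span $\mathbb R^D$.

We rescale as in [2, 16], using the determinant argument of [13]. Let $P_*$ maximize the determinant over the convex hull of the $P_x$. It is positive definite. Replace $P_x$ by $P_*^{-1/2}P_xP_*^{-1/2}$ and $Q(y)$ by $P_*^{1/2}Q(y)P_*^{1/2}$, so that the maximizer becomes the identity $I$.

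The derivative of $\ln\det((1-t)I+tP_x)$ at $t=0$ is $\operatorname{Tr}P_x-D$, and it is nonpositive. Also, $\operatorname{Tr}Q(y)$ is a convex combination of the numbers $g(y_x)\le1$. Thus
$$P_x\preceq D\,I,\qquad\operatorname{Tr}Q(y)\le1 .\tag{8}$$

**Step 5: smoothing and restriction.** Apply Lemma 8 with $J=\lceil\log_2R\rceil+2$. For large $T$ we have $\ell\le32J^2/\tau\le(an)^3$. We obtain a root $B$ of $\mathsf N_\tau Q$ with
$$\sum_\alpha\|\hat B(\alpha)\|^2\le1,\qquad\operatorname{tail}_\ell(B)\le1/R .$$
The $m$ coordinates of $U_x$ are distinct. Applying noise to the factorization therefore gives
$$(\mathsf N_\tau g)(y_x)=\|Z_x(y)\|^2,\qquad Z_x=P_x^{1/2}B .$$

Let $Z_x^{\rm hi}$ be the part of the Fourier expansion of $Z_x$ carried by the sets $\alpha$ with $|\alpha\cap U_x|\ge d$. By (7) and (8),
$$\frac1R\sum_x\mathbb E\|Z_x^{\rm hi}\|^2\le D\sum_\alpha\|\hat B(\alpha)\|^2\,\frac{\#\{x:|\alpha\cap U_x|\ge d\}}{R}\le D\big(R^{4\eta-1}+R^{-1}\big).$$
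Fix a table $x$ for which
$$\delta^2:=\mathbb E\|Z_x^{\rm hi}\|^2\le2DR^{4\eta-1}.\tag{9}$$
By Parseval's identity, we also have $\delta^2\le\mathbb E\|Z_x\|^2\le1$.

Define
$$G(z)=\mathbb E\big[\|Z_x(y)-Z_x^{\rm hi}(y)\|^2\ \big|\ y_x=z\big].$$
Once the coordinates outside $U_x$ are fixed, each entry of $Z_x-Z_x^{\rm hi}$ has degree less than $d$ in $z$. So $G$ is a sum of squares of such functions, and $\tilde{\mathbb E}G\ge0$. By the Cauchy–Schwarz inequality,
$$\mathbb E|G-\mathsf N_\tau g|\le\mathbb E\Big|\,\|Z_x-Z_x^{\rm hi}\|^2-\|Z_x\|^2\Big|\le2\delta+\delta^2\le3\delta .$$
Combining this with (4), (5) and (6),
$$\varepsilon/2\le\tilde{\mathbb E}(G-\mathsf N_\tau g)\le3\delta R^\eta .$$
With (9), this gives
$$D\ge\frac{\varepsilon^2}{72}R^{1-6\eta}=\frac{\varepsilon^2R^\eta}{72}\,R^{1-\varepsilon}.$$
Since $R\ge2^T$, the right-hand side exceeds $2R^{1-\varepsilon}$ for large $T$. This proves (iii). ∎

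## Appendix B. Proofs of Sections 3 and 4

We start with the standard link between formulations and factorizations [21, 7, 9].

**Lemma 9.** *Suppose that a formulation of size $LN$ satisfies $z(r_y)\le\zeta$ for a family of rewards $(r_y)$. Then the matrix $\zeta-V(\pi,r_y)$ has psd rank at most $2LN$.*

*Proof.* Fix one of the $L$ values of the integer coordinates, and let $\mathcal K'$ be the corresponding convex slice of $\mathcal K$. Take $\xi_0$ in its relative interior, and let $E$ be the range of $\mathcal M(\xi_0)$.

For each $\xi\in\mathcal K'$, the point $\xi_0$ is a proper convex combination of $\xi$ and a point of $\mathcal K'$. Hence the range of $\mathcal M(\xi)$ lies in $E$. This inclusion extends to the affine hull of $\mathcal K'$. On that hull, $\mathcal K'$ is defined by $\mathcal M(\xi)|_E\succeq0$, and $\xi_0$ is strictly feasible. Semidefinite duality gives $Y_y\succeq0$ and $\nu_y\ge0$ such that
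$$\zeta-w_{r_y}(\xi)=\nu_y+\operatorname{Tr}(\mathcal M(\xi)Y_y)\qquad\text{for all }\xi\in\mathcal K' .$$

Let $Q_y$ be block diagonal, with one block $\operatorname{diag}(\nu_y,Y_y)$ for each slice. Let $P_\pi$ equal $\operatorname{diag}(1,\mathcal M(\xi_\pi))$ in the block of the slice that contains $\xi_\pi$, and zero elsewhere. This is a factorization of order $L(N+1)\le2LN$. ∎

We will also use the fact that deleting rows, or multiplying a matrix by a positive constant, does not increase its psd rank.

### Proof of Theorem 1

Apply Theorem 7 with $a=n_A$ and $p=n_O$. Tables are then the same as memoryless policies. As in the reductions of [19], we hide a random test in the state.

A state consists of a period $t\in[T+1]$, a test $j$, and a record of the actions taken in the earlier periods in which $C_j$ has a cell. Initially $t=1$, the test is uniform, and the record is empty.

If $C_j$ contains a cell $(t,o)$, which is unique by (i), the system emits $o$ and appends the action to the record. Otherwise it emits observation $1$ and keeps the record. The period then increases by one. States with $t=T+1$ are absorbing. By Theorem 7, there are $(Tn_An_O)^{O(1)}$ states.

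The reward $r_y$ pays $\varphi_{j,y}$ of the final record on the transition from period $T$ to period $T+1$, and zero elsewhere. Under policy $x$, the final record is $x|_{C_j}$. Hence $V(x,r_y)=F(x,y)$, and $v_{\rm ml}(r_y)\le\varepsilon$ by (ii).

If $z(r_y)\le1-\varepsilon$ for all $y$, then Lemma 9 and (iii) give $LN>n_A^{(1-\varepsilon)Tn_O}$. ∎

### Proof of Theorem 2

With one observation, a policy of either class amounts to a sequence of actions. Part (a) is therefore the case $n_O=1$ of Theorem 1.

For part (b), apply Theorem 7 with parameter $\varepsilon/2$, with $T-1$ periods, $p=1$ and $a=n_On_A$. A table is now a sequence
$$x=(o_1,a_1,\dots,o_{T-1},a_{T-1}).$$

The state contains the period, a uniform test $j$, a record, and a symbol of $[n_O]$ that is redrawn uniformly in each period. The system emits this symbol. In the periods of $C_j$, it appends the symbol and the action to the record. There are again $(Tn_An_O)^{O(1)}$ states.

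Put $\zeta=1-\varepsilon/2$. The reward $r_y$ is paid in period $T$ only. Action $1$ earns $\varphi_{j,y}$ of the record, and every other action earns $\zeta$.

The history is independent of $j$. Given a history that starts with $x$, action $1$ thus earns $F(x,y)\le\zeta$ on average. Hence $v_{\rm his}(r_y)=\zeta$.

Let $\pi_x$ play $a_1,\dots,a_{T-1}$, and then play action $1$ if and only if the first $T-1$ observations were $o_1,\dots,o_{T-1}$. Then
$$\zeta-V(\pi_x,r_y)=n_O^{-(T-1)}\big(\zeta-F(x,y)\big).$$
A formulation with gap zero has $z(r_y)=\zeta$. Lemma 9 and (iii) give
$$LN>(n_An_O)^{(1-\varepsilon/2)(T-1)}\ge(n_An_O)^{(1-\varepsilon)T}$$
for large $T$. ∎

### Proof of Proposition 3

We average independent copies of the sampled tree of Kearns, Mansour and Ng [12]. In this proof, rewards may have either sign. Let $\mu(\pi)$ be the vector of expected numbers of transitions $(s,a,s')$ under $\pi$. Then $V(\pi,r)=\langle\mu(\pi),r\rangle$, and $v_{\rm his}$ is the support function of the set of these vectors.

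Draw $\omega$ independent samples of $O_1$. For each sampled history with fewer than $T$ observations and each action, draw $\omega$ independent samples of the next observation from its true conditional law. Regard the resulting tree as an MDP. Each sample has probability $1/\omega$, and an action earns its true conditional expected reward given the history.

The linear program of this MDP has at most $2(n_A\omega)^T$ inequalities, and its objective is linear in $r$. Its value $\hat v(r)$ is therefore the support function of a linear image of its feasible set. Both $\hat v$ and $v_{\rm his}$ are $T$-Lipschitz for the supremum norm.

Fix $r$ with $\|r\|_\infty\le1$, and let $\rho=\varepsilon/(16T)$. There are at most $2(n_A\omega)^T$ groups of $\omega$ samples. In each group, consider the average of the true optimal continuation values. By Hoeffding's inequality, it differs from its conditional mean by more than $\rho$ with probability at most $2e^{-\omega\rho^2/(2T^2)}$. If this happens in no group, backward induction gives $|\hat v(r)-v_{\rm his}(r)|\le T\rho$. Hence
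$$\mathbb E|\hat v(r)-v_{\rm his}(r)|\le\frac\varepsilon{16}+8T(n_A\omega)^Te^{-\omega\rho^2/(2T^2)}\le\frac\varepsilon8$$
when the absolute constant $c$ is large enough.

Let $\bar v$ be the average of $O(n_S^2n_AT^2\varepsilon^{-2}\log(2T/\varepsilon))$ independent copies of $\hat v$. Take a grid of mesh $\varepsilon/(8T)$ in the unit ball of the supremum norm. By Hoeffding's inequality and a union bound, some outcome has $|\bar v-v_{\rm his}|\le\varepsilon/4$ on the whole grid. The Lipschitz property and homogeneity then give
$$|\bar v(r)-v_{\rm his}(r)|\le\tfrac\varepsilon2\|r\|_\infty\qquad\text{for all }r .$$

Form the Minkowski average of the polytopes of these trees, and add the $\ell_1$ ball of radius $\varepsilon/2$. The result has support function $\bar v(r)+\frac\varepsilon2\|r\|_\infty$, which lies between $v_{\rm his}(r)$ and $v_{\rm his}(r)+\varepsilon\|r\|_\infty$. It therefore contains every $\mu(\pi)$ and has gap at most $\varepsilon$. It is described by the constraints of the trees and $2n_S^2n_A+1$ further inequalities. ∎

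### Proof of Theorem 4

(a) Let $t>k$. Given the history and $S_1,\dots,S_{t-k}$, the law of $(S_{t-k+1},\dots,S_t)$ is proportional to
$$\prod_{i=t-k+1}^t p(s_i\mid s_{i-1},a_{i-1})\,p(o_i\mid s_i).$$
It only depends on the information state of Section 3.3. The same is then true, given the action, of the expected reward and of the law of the next information state. So level $k$ is the linear program of an MDP, and only its objective depends on $r$.

This MDP has at most $(n_S+1)(n_An_O)^k$ states, and its program has one nonnegative variable per state and action. Every history-dependent policy is available in it, and its occupation measure provides $\xi_\pi$.

During the first $k$ periods no state has been revealed, so a history-dependent policy can copy an optimal policy of the MDP. The later periods have total weight $\gamma^k$. Hence the gap is at most $\gamma^k$.

(b) Take the dynamics from the proof of Theorem 1, with parameter $\varepsilon/2$, $T=k$ and $n_O=1$. Let $r_y$ pay $\varphi_{j,y}$ in every period spent in an absorbing state, and nothing before. A policy whose first $k$ actions are $x$ has value $\gamma^kF(x,y)\le\gamma^k\varepsilon/2$.

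A gap of at most $(1-\varepsilon)\gamma^k$ thus gives $z(r_y)\le(1-\varepsilon/2)\gamma^k$ for all $y$. By Lemma 9 and (iii), the size exceeds $n_A^{(1-\varepsilon/2)k}$. ∎

### Proof of Corollary 5

Take the dynamics from the proof of Theorem 1, with $\varepsilon=1/4$, $n_O=1$ and $n_A=2^T$. Add to the state an independent uniform password in $[4]$ that never changes. Replace the sensor by a $\theta$-revealing one, and use horizon $T+1$.

The reward $r_y$ is paid in period $T+1$ only. An action in $[4]$ earns $1$ if it equals the password and $0$ otherwise. Every other action earns $\varphi_{j,y}$ of the record.

All observations are blank with probability $\rho=(1-\theta)^{T+1}$, independently of the test and the password. On this event, any policy earns at most $1/4$ on average. Hence $v_{\rm his}(r_y)\le1-\rho+\rho/4$.

Let $\pi_x$ play the sequence $x$, then name the password if it has been displayed, and otherwise collect $\varphi_{j,y}$. Its value is $1-\rho+\rho F(x,y)$.

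If the gap is at most $\rho/2$, Lemma 9 applies with $\zeta=1-\rho+3\rho/4$, and
$$\zeta-V(\pi_x,r_y)=\rho\,\big(3/4-F(x,y)\big).$$
By (iii), the size exceeds $2^{3T^2/4}$.

Finally, take $n=2^{CT}$, where the integer $C=C(\theta)$ is large enough for $n$ to exceed $2/\rho$ and the numbers of states, actions and observations. Then $2^{3T^2/4}=n^{\Omega(\log n)}$. ∎

### Proof of Corollary 6

Use the construction from the proof of Theorem 1 with $n_O=1$, and create one component for each test $j$, so that $M=|\mathcal J|$. Component $j$ keeps the period and its own record, and earns $\varphi_{j,y}$ on the last transition. The linking constraints force a common action.

The system is deterministic, so a policy amounts to a sequence $x$ of actions. Its value is $MF(x,y)\le\varepsilon M$. If $z(r_y)\le(1-\varepsilon)M$ for all $y$, then Lemma 9 and (iii) show that the size exceeds $n_A^{(1-\varepsilon)T}$. ∎
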